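# Fork, Fail, or Hide: What Cycle-Consistent Training Rewards on Many-to-One Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

When a many-to-one mapping is learned by cycle-consistent training, the information it discards can be routed through a latent variable. The CycleCVAE model of Guo et al. (2021) does this, and with affine networks its constrained local minima recover the true mapping. We ask whether nonlinear networks keep this information in the latent variable or move it into the translation itself. We find that the energy rewards moving it. In the limit of small decoder variance, no smooth implicit bijection is a local minimum, even when translations must have exactly the right distribution. We then compute the energy that remains once all such hiding has been exploited. If the singular values of the translator's Jacobian are confined to an interval, the lower semicontinuous envelope of the energy replaces their logarithms by a multiple of the nuclear norm. Up to arbitrarily small perturbations, CycleCVAE is therefore a nuclear-norm regularizer. Finally, we determine how reliably hiding can replace the latent variable. With $k$ content dimensions and $L$-Lipschitz networks, a uniformly accurate deterministic translator has optimal cycle failure probability of order $L^{-k}$, however many dimensions the true mapping discards.

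## 1 Introduction

Suppose that an observation $x$ determines a content $y$ and also carries a style $u$ that $y$ does not record. Cycle-consistent training (Zhu et al., 2017) learns a translator $g:x\mapsto\hat y$ from unpaired samples by asking that round trips return to their starting points. Since the true translator discards $u$, the trip $x\to\hat y\to\hat x$ appears bound to fail. Guo et al. (2021) respond with a fork. Their CycleCVAE adds a latent variable $z$, so that $x\leftrightarrow(\hat y,z)$ can become an *implicit bijection*. For affine networks, under the constraint that $\hat y$ has the law of $y$, they prove that local minima recover the ground truth. They suggest that this behavior may extend to richer models.

However, the two branches of the fork are priced differently. Information sent through $z$ incurs a KL cost, whereas information sent through the deterministic $\hat y$ incurs none. The distributional constraint prevents an affine translator from exploiting this difference. A nonlinear translator might instead write style into small perturbations of an almost correct $\hat y$, leaving its law unchanged. This raises our question: **how much of the style does the cycle move into $\hat y$, and what selects the translator once it has done so?**

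After reviewing related work in Section 2, we isolate in Section 3 the term of the energy that pays for hiding. Section 4 then gives three answers. Every implicit bijection is unstable (Proposition 3). Optimal hiding has an exact value and leaves a nuclear-norm penalty behind (Proposition 4, the main result). And hiding can replace the fork altogether, with a failure probability that we determine up to constants (Proposition 7). All proofs appear in the supplementary materials.

## 2 Related Work

**Hidden Information in Cycles.** Chu et al. (2017) observed that CycleGAN conceals its input in imperceptible signals. Later work suppresses this effect (Bashkirova et al., 2019) or exploits it (Wu et al., 2024), and latent variables have been proposed to make it unnecessary (Chu et al., 2017; Almahairi et al., 2018). Moriakov et al. (2020) show that measure-preserving transformations carry exact CycleGAN solutions to other exact solutions. We show that such transformations can always *lower* the CycleCVAE energy, and we compute by how much.

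**VAE Energies at Small Variance.** Dai and Wipf (2019) and Zheng et al. (2022) study nonlinear VAEs and CVAEs as the decoder variance $\gamma$ vanishes. In the latter work the conditioning variable is observed, whereas here it is learned. All implicit bijections share the same $\log\gamma$ term, so our results concern the next term. The cost of a diagonal encoder in this limit is known (Reizinger et al., 2022). Brehmer and Cranmer (2020) describe a related way to inflate likelihoods on a learned manifold.

**Topological Limits on Reconstruction.** Kvalheim and Sontag (2024) show that autoencoders of sufficient latent dimension succeed outside a set of arbitrarily small measure. For smaller latent dimensions, Kvalheim and Sontag (2025) bound the worst-case error using the Borsuk–Ulam theorem, and Lui et al. (2018) bound retrieval quality using waist inequalities. Proposition 7 gives matching bounds on the *probability* of failure, with separate Lipschitz budgets and with the translation required to be correct.

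**Borrowed Techniques.** Relaxation by fine oscillations is classical (Dacorogna, 2008), and Lemma 8 is a weighted form of the volume-preserving construction of Müller and Šverák (1999). Baraviera and Bonatti (2003) use volume-preserving perturbations to lower mean log-Jacobians in dynamics. Our topological lemma adds parameters to the proof of the van Kampen–Flores theorem by Blagojević et al. (2014). Our hiding code combines quantization-based watermarking (Chen and Wornell, 2001) with errors-and-erasures decoding. To our knowledge, the envelope formula and the failure rate below are new.

## 3 Model Development

### 3.1 Implicit Bijections

Let $k,m\ge1$ be the dimensions of content and style, and put $n=k+m$. We assume that $x\in\mathbb R^n$ has a smooth positive density $\rho$, a finite second moment, and finite differential entropy $H(x)$. The content law $\rho^y$ on $\mathbb R^k$ has a density with finite entropy $H(y)$. The prior is $p=\mathcal N(0,I_m)$.

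A model consists of a translator $g$, a decoder $h(y,z)$, and an encoder $q(z|x)=\mathcal N(\mu(x),\operatorname{diag}[s(x)]^2)$. Its CycleCVAE energy is

$$
\begin{aligned}
\ell_\gamma={}&\mathbb E_x\Big\{-\mathbb E_{q}\log\mathcal N\big(x\,|\,h(g(x),z),\gamma I\big)+\mathrm{KL}[q\,\|\,p]\Big\}\\
&-\mathbb E_y\log\int\mathcal N\big(y\,|\,g(h(y,z)),\gamma I\big)\,p(z)\,dz .
\end{aligned}\tag{1}
$$

**Definition 1 (Implicit Bijection).** *An implicit bijection is a smooth diffeomorphism $\Phi=(g,\mu):\mathbb R^n\to\mathbb R^k\times\mathbb R^m$ such that $\Phi$ and the decoder $h=\Phi^{-1}$ are Lipschitz, and $g(x)$ has law $\rho^y$.*

Such a model closes both cycles and meets the distributional constraint exactly. The affine optima of Guo et al. are examples whenever the data have a smooth positive density on their affine span. One restricts to that span and drops the pruned latent coordinates.

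### 3.2 The Limiting Energy

Let $\sigma_1(x),\dots,\sigma_k(x)$ be the singular values of $Dg(x)$. Let $W(x)=\partial_zh(\Phi(x))$, with columns $w_1,\dots,w_m$. Define

$$
\mathcal K(\Phi)=\mathrm{KL}\big[\operatorname{law}\Phi(x)\,\|\,\rho^y\otimes p\big],\qquad
\mathcal D(\Phi)=\mathbb E\log\frac{\prod_j\|w_j\|}{\sqrt{\det W^\top W}} .
$$

The first term measures mismatch with the prior. The second is the cost of a diagonal encoder, and is nonnegative by Hadamard's inequality. As in Guo et al., we let $\gamma\to0$.

**Lemma 2.** *For each implicit bijection, $\inf_s\ell_\gamma-k\log(2\pi\gamma)$ converges to*

$$
\mathcal L(\Phi)=\mathbb E\Big[-\log p(\mu(x))+\sum_j\log\|w_j(x)\|\Big]\tag{2}
$$

$$
=H(x)-H(y)+\mathcal K(\Phi)+\mathcal D(\Phi)+\mathbb E\sum_{i=1}^k\log\sigma_i(x).\tag{3}
$$

*At the optimal $s$, the squared-error term of (1) tends to $m/2$ for every $\Phi$.*

Differences in $\mathcal L$ are therefore savings in the KL term of (1). The last term of (3) is the reward for hiding. Wherever $g$ contracts the content, it makes room in $\hat y$ for style.

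## 4 Formal Analysis

### 4.1 Absence of Local Minima

If a compactly supported diffeomorphism $T$ preserves $\rho$, then $\Phi\circ T$ is again an implicit bijection, with the same joint law of $(\hat y,\mu)$. These perturbations already suffice to destabilize every model.

**Proposition 3.** *For every implicit bijection $\Phi$ and nonempty open set $U$, there is a smooth vector field, compactly supported in $U$, whose flow $T_t$ preserves $\rho$ and satisfies*

$$
\frac{d^2}{dt^2}\mathcal L(\Phi\circ T_t)\Big|_{t=0}<0 .
$$

*Hence no implicit bijection is a local minimizer of $\mathcal L$, even in the $C^\infty$ topology.*

In particular, the ground truth is unstable even when it is affine.

### 4.2 The Energy After Hiding

To limit how far the translator can stretch or contract, fix $0<a<b$. Let $\mathcal A$ consist of the implicit bijections with $a<\sigma_i(x)<b$ for all $i$ and $x$. The lowest energy attainable by arbitrarily small changes to the outputs of $\Phi$ is

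$$
\overline{\mathcal L}(\Phi)=\lim_{\delta\to0}\ \inf\big\{\mathcal L(\Phi'):\Phi'\in\mathcal A,\ \|\Phi'-\Phi\|_\infty\le\delta\big\}.
$$

Write $\|Dg\|_*=\sum_i\sigma_i$ for the nuclear norm.

**Proposition 4.** *Let $\beta=\log(b/a)/(b-a)$. For every $\Phi\in\mathcal A$,*

$$
\boxed{\ \overline{\mathcal L}(\Phi)=H(x)-H(y)+k(\log a-\beta a)+\mathcal K(\Phi)+\beta\,\mathbb E\|Dg(x)\|_*\ }\tag{4}
$$

*Moreover, $\inf_{\mathcal A}\mathcal L=\inf_{\mathcal A}\overline{\mathcal L}$. Along every minimizing sequence for $\mathcal L$, the distance from each $\sigma_i(x)$ to $\{a,b\}$ tends to zero in probability.*

For example, take an orthonormal affine ground truth, so that $\sigma_i=1$ and $\mathcal D=0$. With $(a,b)=(1/L,L)$, optimal hiding saves exactly

$$
k\,\frac{L-1}{L+1}\,\log L\quad\text{nats}.
$$

Formula (4) also says what selects the visible translator. Among models that match the prior, the energy prefers the smallest mean nuclear norm. This can single out a translator even when the distributional constraint cannot.

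**Corollary 5.** *Let $k=1$, $\rho^y=\mathcal N(0,1)$ and $x\sim\mathcal N(0,\Sigma)$. Suppose the largest eigenvalue $\lambda$ of $\Sigma$ is simple, with unit eigenvector $e$, and $a<\lambda^{-1/2}<b$. Then the minimizers of $\overline{\mathcal L}$ on $\mathcal A$ are exactly the models with $\mathcal K=0$ and $g(x)=\pm\lambda^{-1/2}e^\top x$.*

The class $\mathcal A$ constrains only the translator, and the decoders used to approach (4) need not share a Lipschitz bound. Bounding all the networks still leaves a logarithmic reward.

**Proposition 6.** *Let $\rho=\rho^y\otimes p$, so that the ground truth is the identity, and fix $\delta>0$. Among implicit bijections with $\|\Phi-\mathrm{id}\|_\infty\le\delta$ for which $\Phi$ and $\Phi^{-1}$ are $L$-Lipschitz,*

$$
\inf\mathcal L=\mathcal L(\mathrm{id})-\min(k,m)\log L+O(\log\log L)\qquad(L\to\infty).
$$

### 4.3 Hiding Without a Sufficient Fork

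We now give $z$ too few dimensions for a bijection, or remove it. In this subsection $x=(y,u)$ is uniform on $[0,1]^k\times[0,1]^m$, and all norms are maximum norms. The latent dimension is $r$, with $0\le r<m$, and we put $K=k+r$.

Consider an $L_1$-Lipschitz map $\Phi=(g,\mu):[0,1]^n\to\mathbb R^K$ and an $L_2$-Lipschitz decoder $h:\mathbb R^K\to\mathbb R^n$. We require the translator to be *faithful*, meaning that $\|g(y,u)-y\|\le\delta$ everywhere. Let $P^*$ be the infimum, over such models, of the failure probability $\Pr\{\|h(\Phi(x))-x\|>\epsilon\}$.

**Proposition 7.** *There is $\epsilon_0(n)>0$ with the following property. For fixed $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/4$, and all sufficiently large $L_1,L_2$,*

$$
P^*\asymp\max_{0\le j\le k}\ L_1^{-j}\,(L_1L_2)^{-\lceil (K-j)/2\rceil}.\tag{5}
$$

*The implied constants depend only on $n,\epsilon,\delta$. The upper bound is attained by models that also satisfy $\|g(h(y,z))-y\|\le\delta$ for all $y\in[0,1]^k$ and all $z$.*

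For a deterministic cycle, where $r=0$, this reads

$$
P^*\asymp L_1^{-\lceil k/2\rceil}\min(L_1,L_2)^{-\lfloor k/2\rfloor}.
$$

With equal budgets $L$, (5) becomes $L^{-(k+r)}$. The number of discarded dimensions affects the constants but not the exponent. The lower bound also covers encoder noise of constant variance, by conditioning on that noise.

### 4.4 Practical Implications

No penalty on the law of $\hat y$, or on the joint law of $(\hat y,\mu)$, removes the instability of Proposition 3, since both laws are preserved. Subtracting $\mathbb E\sum_i\log\sigma_i$ from the energy does remove the reward. But then every implicit bijection with $\mathcal K=\mathcal D=0$ is optimal, and a separate selection principle is needed.

The effect also occurs at fixed $\gamma$. Every model satisfies

$$
\ell_\gamma\ge\tfrac{n+k}{2}\log(2\pi\gamma)+\mathbb E\,\mathrm{KL}[q\|p].
$$

In the setting of Section 4.3, the models constructed for $r=0$ ignore $z$ and approach this floor with zero KL, as the tolerances shrink and the budgets grow. Thus, if the distributional constraint allows any positive Wasserstein tolerance, the KL term vanishes along every minimizing sequence of Lipschitz models. A preference for forking must then come from the architecture or the optimizer.

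## 5 Conclusion

The CycleCVAE energy rewards nonlinear networks for hiding style in the translation. We have computed this reward, identified the nuclear-norm penalty that survives it, and determined how reliably hiding can replace a latent variable. These results describe objectives and representable models, and make no claim about training dynamics. We do not know whether affine maps minimize (4) for Gaussian data when $k\ge2$.

# Supplementary Materials

The proofs are arranged as follows:

1. Section A derives the limiting energy.
2. Section B constructs the perturbations used in Sections C–E.
3. Sections C–E prove Propositions 3, 4 and 6 and Corollary 5.
4. Section F proves Proposition 7 and is independent of the others.

## A Proof of Lemma 2

Since $g(h(y,z))=y$, the second line of (1) equals $\frac k2\log(2\pi\gamma)$. Substituting $s=\sqrt\gamma\,\tau$ gives

$$
\ell_\gamma-k\log(2\pi\gamma)=\mathbb E\Big[-\log p(\mu(x))+R_\gamma(x,\tau)+\tfrac\gamma2\|\tau\|^2-\sum_j\log\tau_j-\tfrac m2\Big],
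$$

where

$$
R_\gamma(x,\tau)=\frac1{2\gamma}\,\mathbb E_{\xi\sim p}\big\|x-h\big(g(x),\mu(x)+\sqrt\gamma\,\tau\odot\xi\big)\big\|^2 .
$$

Because $h$ is bi-Lipschitz, $c\|\tau\|^2\le R_\gamma\le C\|\tau\|^2$ uniformly in $x$ and $\gamma$. For $\gamma\le1$, the minimizing $\tau$ therefore lie in a fixed compact subset of $(0,\infty)^m$. On this set, for each $x$, $R_\gamma$ converges uniformly to $\frac12\sum_j\tau_j^2\|w_j\|^2$. The limiting minimizer is $\tau_j=1/\|w_j\|$, where this sum equals $m/2$. Bounded convergence gives (2) and the last assertion.

In an orthonormal basis adapted to $\ker Dg$, the matrix $D\Phi$ is block triangular. Also, $W$ is the inverse of $D\mu|_{\ker Dg}$. Hence

$$
\sqrt{\det W^\top W}=\frac{\prod_i\sigma_i}{|\det D\Phi|}.
$$

By change of variables, $\Phi(x)$ has entropy $H(x)+\mathbb E\log|\det D\Phi|$. Its first component has law $\rho^y$, so

$$
\mathcal K(\Phi)=-H(x)-\mathbb E\log|\det D\Phi|+H(y)-\mathbb E\log p(\mu(x)).\tag{6}
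$$

Substituting these two identities into (2) proves (3). ∎

## B Measure-Preserving Shear Waves

Fix a unit vector $\nu$, a vector $\zeta\perp\nu$, a smooth compactly supported function $\chi$, and a smooth periodic function $\Psi$. Below, $\Psi$ and its derivatives are evaluated at $\nu^\top x/\varepsilon$. Set

$$
P=\varepsilon^2\rho\chi\Psi,\qquad v=\rho^{-1}\big[(\partial_\nu P)\zeta-(\partial_\zeta P)\nu\big].
$$

Then $\operatorname{div}(\rho v)=0$, so the flow $T_t$ of $v$ preserves $\rho$. Since $\zeta\perp\nu$,

$$
v=\varepsilon\chi\Psi'\zeta+\varepsilon^2\Psi\,v_0(x),
$$

where $v_0$ is smooth, compactly supported and independent of $\varepsilon$. With $Z=\chi\Psi''\zeta\nu^\top$, it follows that

$$
v=O(\varepsilon),\qquad \nu^\top v=O(\varepsilon^2),\qquad Dv=Z+O(\varepsilon),\qquad D\big((Dv)v\big)=O(\varepsilon).\tag{7}
$$

For the last estimate, note that $(Dv)v$ is $\varepsilon^2$ times a smooth function of $(x,\nu^\top x/\varepsilon,\varepsilon)$ that is periodic in its second argument.

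**Lemma 8.** *Let $B$ be a ball, $\zeta\perp\nu$, $t_-<0<t_+$ and $\eta>0$. There are a $\rho$-preserving diffeomorphism $T$, compactly supported in $B$, and a continuous function $t:B\to[t_-,t_+]$ such that*

$$
\|T(x)-x\|\le\eta,\qquad\|DT(x)-I-t(x)\zeta\nu^\top\|\le\eta\qquad(x\in B).
$$

*Moreover, the law of $t$ under $\rho(\cdot\,|B)$ is within $\eta$ in total variation of the mean-zero law on $\{t_-,t_+\}$.*

*Proof.* By rescaling $\zeta$ we may take $\nu$ to be a unit vector. Choose a smooth periodic function of mean zero, with values in $[t_-,t_+]$, that equals an endpoint outside a small fraction of its period. It has a periodic second antiderivative $\Psi$. Choose $\chi:B\to[0,1]$ compactly supported and equal to one on nearly all of $B$. Put $t=\chi\Psi''$ and $T=T_1$.

By (7), both the position and the phase $\nu^\top x/\varepsilon$ change by $O(\varepsilon)$ along a trajectory of unit duration. Thus $Dv=Z(x)+O(\varepsilon)$ along the trajectory starting at $x$. Since $Z^2=0$, Grönwall's inequality gives $DT=I+Z+O(\varepsilon)$. As $\varepsilon\to0$ the phase equidistributes, which gives the assertion about the law of $t$. ∎

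## C Proof of Proposition 3

Let $e_j=w_j/\|w_j\|$. The decoder of $\Phi\circ T_{-t}$ is $T_t\circ h$. By (2) and the invariance of $\rho$,

$$
F(t):=\mathcal L(\Phi\circ T_{-t})-\mathcal L(\Phi)=\mathbb E\sum_j\log\|DT_t(x)\,e_j(x)\| .
$$

Expanding $DT_t=I+tDv+\frac{t^2}2D((Dv)v)+O(t^3)$ yields

$$
F''(0)=\mathbb E\sum_j\Big[\|Dv\,e_j\|^2-2(e_j^\top Dv\,e_j)^2+e_j^\top D((Dv)v)\,e_j\Big].
$$

Take $v$ from Section B with $\Psi=\sin$ and $\|\zeta\|=1$. By (7) and equidistribution, as $\varepsilon\to0$,

$$
F''(0)\longrightarrow\frac12\,\mathbb E\Big[\chi^2\sum_j(\nu^\top e_j)^2\big(1-2(\zeta^\top e_j)^2\big)\Big].\tag{8}
$$

Fix $x_0\in U$. At this point the $e_j$ are linearly independent. The orthogonal complement of $e_2,\dots,e_m$ has dimension $k+1\ge2$, and $e_1^\top$ does not vanish on it. It therefore contains a unit vector $\nu$ with $0<(\nu^\top e_1)^2<1/2$.

Let $\zeta$ be the normalized projection of $e_1$ onto $\nu^\perp$. Then $(\zeta^\top e_1)^2>1/2$, so the sum in (8) is negative at $x_0$. Choose a nonzero $\chi$ supported sufficiently near $x_0$, and then take $\varepsilon$ small. This gives $F''(0)<0$. Hence $F(t)+F(-t)<0$ for all small $t\ne0$, and one of the two signs lowers the energy. ∎

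## D Proof of Proposition 4

We first bound the energy from below by replacing the logarithm with its chord. We then approach this bound in two stages: pushing the singular values to the ends of their range, and removing the cost of the diagonal encoder.

Define

$$
\Delta(\sigma)=\log\sigma-\log a-\beta(\sigma-a),\qquad G(M)=\sum_i\Delta(\sigma_i(M)).
$$

By concavity, $\Delta>0$ on $(a,b)$, while $\Delta(a)=\Delta(b)=0$. Let $\mathcal R(\Phi)$ denote the right side of (4). Equation (3) becomes

$$
\mathcal L(\Phi)=\mathcal R(\Phi)+\mathbb E\,G(Dg)+\mathcal D(\Phi).\tag{9}
$$

### D.1 The Lower Bound

Suppose $\Phi_l\in\mathcal A$ converge uniformly to $\Phi$. The laws of $\Phi_l(x)$ converge weakly. Relative entropy is weakly lower semicontinuous, so $\liminf\mathcal K(\Phi_l)\ge\mathcal K(\Phi)$.

The Jacobians $Dg_l$ are uniformly bounded and converge to $Dg$ as distributions. They therefore converge weak-star in $L^\infty$. The matrix $O=(Dg\,Dg^\top)^{-1/2}Dg$ has operator norm one, so

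$$
\mathbb E\|Dg_l\|_*\ge\mathbb E\langle O,Dg_l\rangle\longrightarrow\mathbb E\langle O,Dg\rangle=\mathbb E\|Dg\|_* .
$$

The last two terms of (9) are nonnegative. Hence $\overline{\mathcal L}\ge\mathcal R$.

### D.2 Splitting the Singular Values

**Lemma 9.** *For $\Phi\in\mathcal A$ and $\eta>0$, there is $\Phi'\in\mathcal A$ with $\|\Phi'-\Phi\|_\infty\le\eta$, $\mathcal K(\Phi')=\mathcal K(\Phi)$, and*

$$
\mathbb E\|Dg'\|_*\le\mathbb E\|Dg\|_*+\eta,\qquad
\mathbb E\,G(Dg')\le(1-1/k)\,\mathbb E\,G(Dg)+\eta .
$$

*Proof.* Let $\mathcal O$ be the open set of $k\times n$ matrices with all singular values in $(a,b)$. Both $G$ and $\|\cdot\|_*$ are bounded and uniformly continuous on its closure. Fix an auxiliary tolerance $\eta'>0$.

At a point $x_0$, put $M=Dg(x_0)$. Choose a singular value $\sigma$ of $M$ that maximizes $\Delta$, with unit left and right singular vectors $e$ and $f$. Choose $t_-<0<t_+$ such that $\sigma+t_\pm\in(a,b)$ and $\Delta(\sigma+t_\pm)\le\eta'$.

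The matrices $M_t=M+t\,ef^\top$, for $t\in[t_-,t_+]$, form a compact subset of $\mathcal O$. Along this segment only the chosen singular value changes. Under the mean-zero law on $\{t_-,t_+\}$, we thus have

$$
\mathbb E_t\|M_t\|_*=\|M\|_*,\qquad\mathbb E_tG(M_t)\le(1-1/k)G(M)+\eta'.\tag{10}
$$

To follow this segment while preserving $\rho$, we use a style direction. Since $m\ge1$, there is a unit vector $f_0\in\ker M$. For small $\alpha>0$, set

$$
\nu=\cos\alpha\,f+\sin\alpha\,f_0,\qquad\zeta=\sigma^{-1}(f-\cot\alpha\,f_0).
$$

Then $\zeta\perp\nu$ and $M\zeta=e$. Consequently $M(I+t\zeta\nu^\top)=M+t\,e\nu^\top$, which tends to $M_t$ uniformly as $\alpha\to0$.

Choose $\alpha$ small, then a small ball $B$ centered at $x_0$, and then apply Lemma 8 with a small tolerance. Since $T(B)=B$, these choices ensure that throughout $B$:

- $Dg(x)$ is within $\eta'$ of $M$;
- $D(g\circ T)(x)=Dg(T(x))\,DT(x)$ lies in $\mathcal O$ and is within $\eta'$ of $M_{t(x)}$.

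By (10), the two claimed inequalities hold conditionally on $B$, with errors that tend to zero with $\eta'$, uniformly in $x_0$.

The construction works on every sufficiently small ball centered at $x_0$. By Vitali's covering theorem, finitely many disjoint such balls cover all but $\eta'$ of the probability. Combine their diffeomorphisms into one $T$, and put $\Phi'=\Phi\circ T$. The law of $\Phi(x)$ is unchanged, and $T$ can be made arbitrarily close to the identity. Taking $\eta'$ small proves the lemma. ∎

### D.3 Removing the Diagonal Encoder Cost

**Lemma 10.** *For every implicit bijection $\Phi$, there are implicit bijections $\Phi_l\to\Phi$ uniformly, all with the same translator $g$, such that $\mathcal K(\Phi_l)\to\mathcal K(\Phi)$ and $\mathcal D(\Phi_l)\to0$.*

*Proof.* Fix a small $\eta>0$ and a point $c=(y_0,z_0)$. By the singular value decomposition, some $Q\in SO(m)$ makes the columns of $\partial_zh(c)Q$ orthogonal. Write $Q=\exp S$, with $S$ skew-symmetric and $\|S\|\le\pi$.

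Let $\theta:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1-\eta]$, and zero from slightly before $1$ onward, with $|\theta'|\le2/\eta$. For a radius $\varrho\le\eta$, define

$$
R(y,z)=\Big(y,\ z_0+\exp\!\big[\theta(\|(y,z)-c\|/\varrho)\,S\big](z-z_0)\Big).
$$

For fixed $y$, this map rotates each sphere about $z_0$. It is therefore a volume-preserving diffeomorphism supported in $B(c,\varrho)$, and it preserves distance from $c$. Also $\|DR^{\pm1}\|\le C/\eta$, independently of $\varrho$.

Replace $h$ by $h\circ R$, and $\Phi$ by $R^{-1}\circ\Phi$. The translator is unchanged. On the inner ball of radius $(1-\eta)\varrho$, the new latent Jacobian is close to $\partial_zh(c)Q$. There the integrand of $\mathcal D$ is at most $\eta$ if $\varrho$ is small.

On the remaining shell the integrand is at most $C\log(C/\eta)$, where $C$ may depend on the Lipschitz constants of $\Phi$ and $h$. The density of $\Phi(x)$ is continuous and positive. So, for small $\varrho$, the shell has conditional probability at most $C\eta$ within the ball.

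Apply these twists on finitely many disjoint balls that cover all but $\eta$ of the law of $\Phi(x)$. The original integrand is bounded, so the new model has $\mathcal D\le C\eta\log(C/\eta)$. It is uniformly within $2\eta$ of $\Phi$. Since $R$ preserves volume, only the last term of (6) changes, and it changes by $O(\eta)$. Let $\eta\to0$. ∎

### D.4 Final Pieces

Apply Lemma 9 successively $N$ times. The resulting model is within $N\eta$ of $\Phi$, and satisfies

$$
\mathcal R\le\mathcal R(\Phi)+\beta N\eta,\qquad\mathbb E\,G\le(1-1/k)^N\max_{\overline{\mathcal O}}G+k\eta .
$$

Take $N$ large and then $\eta$ small, and apply Lemma 10 to the result. By (9), this gives $\overline{\mathcal L}(\Phi)\le\mathcal R(\Phi)$, proving (4).

The two infima agree because $\inf_{\mathcal A}\mathcal L\le\overline{\mathcal L}\le\mathcal L$. Equation (9) now gives $\mathbb E\,G(Dg)\le\mathcal L(\Phi)-\inf_{\mathcal A}\mathcal L$. Since $\Delta$ is continuous and vanishes on $[a,b]$ only at the endpoints, the last assertion follows. ∎

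### D.5 Proof of Corollary 5

Put $\tilde g(\xi)=g(\Sigma^{1/2}\xi)$ for a standard Gaussian $\xi$. The set $\{\tilde g\le t\}$ has the same Gaussian measure as the half-space $\{\xi_1\le t\}$. By the Gaussian isoperimetric inequality (Borell, 1975), its Gaussian perimeter is at least $(2\pi)^{-1/2}e^{-t^2/2}$. Integrating in $t$ with the coarea formula gives $\mathbb E\|\nabla\tilde g\|\ge1$. Thus

$$
\mathbb E\|\nabla g\|\ge\lambda^{-1/2}\,\mathbb E\|\Sigma^{1/2}\nabla g\|\ge\lambda^{-1/2}.
$$

The stated translators attain equality. Whitening the remaining principal components completes them to models with $\mathcal K=0$.

Conversely, equality forces $\nabla g$ to be parallel to $e$ everywhere. Since $\nabla g$ never vanishes, $g$ is a monotone function of $e^\top x$. Its law then determines it up to sign. ∎

## E Proof of Proposition 6

Here $\mathcal L(\mathrm{id})=H(x)-H(y)=\frac m2\log(2\pi e)$. For any competing model, $\sigma_i\ge1/L$ and $\|w_j\|\ge1/L$. Equations (3) and (2) respectively give

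$$
\mathcal L\ge\mathcal L(\mathrm{id})-k\log L,\qquad\mathcal L\ge\mathcal L(\mathrm{id})-m\log L-\tfrac m2 .
$$

For the upper bound, put $\omega=1/\log L$ and $\Lambda=\omega L/4$. Starting from the identity, we act on each coordinate pair $(y_i,u_i)$ with $i\le\min(k,m)$. For each pair we precompose with two rounds of maps from Lemma 8, using

$$
\zeta\nu^\top=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad(t_-,t_+)=(-\Lambda/\omega,\Lambda),
$$

and then

$$
\zeta\nu^\top=\frac1\Lambda\begin{pmatrix}1\\-\Lambda\end{pmatrix}\begin{pmatrix}\Lambda&1\end{pmatrix},\quad(t_-,t_+)=(-1,1/\omega).
$$

Call $t=\Lambda$ the favorable outcome of the first round, and $t=-1$ that of the second. Each round is applied on finitely many disjoint balls that nearly cover the open set where all earlier outcomes were approximately favorable. For fixed $L$, the approximation errors can be made arbitrarily small. Up to these errors, the block of $D\Phi$ for the current pair becomes successively

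$$
\begin{pmatrix}1&0\\t&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1+t&t/\Lambda\\\Lambda&1\end{pmatrix}.
$$

These blocks have determinant one and norm at most $3\Lambda/\omega=3L/4$. Hence $\Phi$ and its inverse are $L$-Lipschitz. We can also keep $\|\Phi-\mathrm{id}\|_\infty\le\delta$.

All outcomes are favorable with probability $1-O(\omega)$. On that event, each modified block has inverse close to

$$
\begin{pmatrix}1&1/\Lambda\\-\Lambda&0\end{pmatrix},
$$

whose latent column has length $1/\Lambda$. Elsewhere, $\|w_j\|\le L$. The law of $\mu$ is unchanged, so (2) gives

$$
\mathcal L-\mathcal L(\mathrm{id})\le-\min(k,m)\log\Lambda+O(1+\omega\log L).
$$

Since $\log\Lambda=\log L-\log\log L-\log4$, the result follows. ∎

## F Proof of Proposition 7

For the lower bound, we force many pairs of distant points to share a code. For the upper bound, we construct a code in which each coordinate is correct, detectably erased, or, much more rarely, misleading.

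### F.1 Forced Collisions

Fix $0\le j\le k$, and put $q=K-j$ and $d=\lceil q/2\rceil$. Write a point of the cube as $(s,v)$, where $s$ consists of the first $j$ content coordinates. The remaining dimension satisfies $n-j\ge q+1$.

Let $\Gamma$ be the standard simplex with $q+3$ vertices, and let $\Gamma_d$ be its $d$-skeleton. Map these vertices to the $q+2$ vertices and the barycenter of a $(q+1)$-simplex in $[1/4,3/4]^{n-j}$. Extend this to an affine map $\alpha$.

The only affine dependence among the image points sets the barycenter against all $q+2$ others. Since $d+1<q+2$, the map $\alpha$ embeds each face of $\Gamma_d$, and disjoint faces of $\Gamma_d$ have disjoint images. Let $\varrho\in(0,1]$ be a lower bound on the distances between such images. For $t\in[-1/4,1/4]^{n-j}$, put

$$
Z_t=[0,1]^j\times(\alpha(\Gamma_d)+t).
$$

**Lemma 11.** *If $g$ is faithful, then for every $c\in[1/3,2/3]^j$ there are $x,x'\in Z_t$ with $\|x-x'\|\ge\varrho$, $\Phi(x)=\Phi(x')$ and $\Phi_{\le j}(x)=c$.*

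*Proof.* Let $S^{q+1}$ be the Euclidean unit sphere in $\{\xi\in\mathbb R^{q+3}:\sum_i\xi_i=0\}$. Normalize the positive and negative parts of $\xi$ to obtain points $\xi^+,\xi^-\in\Gamma$ with disjoint supports. One support has at most $\lfloor(q+3)/2\rfloor=d+1$ elements, so at least one of these points lies in $\Gamma_d$.

For $(s,s',\xi)\in(0,1)^{2j}\times S^{q+1}$, set $x=(s,\alpha(\xi^+)+t)$ and $x'=(s',\alpha(\xi^-)+t)$. Define

$$
F=\Big(\Phi_{\le j}(x)-c,\ \ \Phi_{\le j}(x')-c,\ \ \Phi_{>j}(x)-\Phi_{>j}(x'),\ \ \operatorname{dist}(\xi^+,\Gamma_d)-\operatorname{dist}(\xi^-,\Gamma_d)\Big).
$$

The free involution $(s,s',\xi)\mapsto(s',s,-\xi)$ swaps the first two blocks of $F$ and negates the rest. Thus $F$ defines a section of a vector bundle over the quotient manifold. The rank and the dimension of the base both equal $2j+q+1$.

We use the homotopy invariance of the mod 2 intersection number (Hirsch, 1976, Chapter 5) in the following form. Suppose a section of such a bundle has exactly one zero, and that zero is transverse. Then every continuous section joined to it by a homotopy with compact zero set also has a zero.

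The section $F_0=(s-c,\ s'-c,\ \xi_1,\dots,\xi_{q+1})$ has exactly one zero on the quotient, and it is transverse. By faithfulness, all zeros of the linear homotopy from $F_0$ to $F$ satisfy $\|s-c\|,\|s'-c\|\le1/4$. They therefore form a compact set, and $F$ has a zero.

At this zero, the last coordinate forces both $\xi^+$ and $\xi^-$ into $\Gamma_d$. They lie in disjoint faces, so $\|x-x'\|\ge\varrho$. The other coordinates give the remaining assertions. ∎

### F.2 The Lower Bound

Let $\operatorname{err}(x)=\|h(\Phi(x))-x\|$. This function is $2L_1L_2$-Lipschitz. In each pair from Lemma 11, one point has error at least $\varrho/2$. Call that point $x_c$.

Let $c$ range over a $(1/L_2)$-separated set of at least $(L_2/3)^j$ points. Since $\Phi_{\le j}(x_c)=c$, the points $x_c$ are $(L_1L_2)^{-1}$-separated. The balls of radius $\varrho/(8L_1L_2)$ around them are therefore disjoint. On each ball the error is at least $\varrho/4$. Choose $\epsilon_0<\varrho/4$ for all of the finitely many possible $j$ and $K$.

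The set $Z_t$ is a finite union of $(j+d)$-dimensional convex polytopes of fixed shapes. Each ball thus meets it in $(j+d)$-dimensional volume at least $c_n(L_1L_2)^{-j-d}$. The failure set within $Z_t$ consequently has volume at least

$$
c_n'\,L_2^{\,j}(L_1L_2)^{-j-d}=c_n'\,L_1^{-j}(L_1L_2)^{-d}.
$$

Integrate over $t$. By Fubini's theorem, the integral of these volumes is at most $\operatorname{vol}_d(\alpha(\Gamma_d))\Pr\{\operatorname{err}>\epsilon\}$. This proves the lower bound for every $j$.

### F.3 The Hiding Code

Put $\tau=\min(\epsilon,\delta)/4$ and $\kappa=1/L_2$. For each output coordinate $i\le K$, shift the cubical grid of side $\tau$ by an independent uniform vector in $[0,\tau)^n$. The cells meeting the cube are indexed by $\lambda\in\{-1,\dots,\lceil1/\tau\rceil\}^n$. Enumerate these $N$ indices by $\iota(\lambda)\in\{0,\dots,N-1\}$, and assume $\kappa<\tau/N$. Define

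$$
\phi_i(x)=\min\{1,\ \operatorname{dist}(x,\text{walls of grid }i)/\omega_i\}.
$$

For a content coordinate $i\le k$, take $\omega_i=8\tau/L_1$. On cell $\lambda$, set

$$
v_{i,\lambda}=\tau\big(\lambda_i+3+\iota(\lambda)/N\big),\qquad\Phi_i(x)=y_i+\phi_i(x)(v_{i,\lambda}-y_i).
$$

On that cell, $\tau\le v_{i,\lambda}-y_i\le4\tau$. Hence $g$ is faithful, and $\Phi_i$ has Lipschitz constant at most $1+L_1/2\le L_1$.

For a latent coordinate $i>k$, take $\omega_i=2N/(L_1L_2)$, and set

$$
v_{i,\lambda}=2\kappa(\iota(\lambda)+1),\qquad\Phi_i(x)=\phi_i(x)\,v_{i,\lambda}.
$$

This is also $L_1$-Lipschitz. In both cases the formulas agree across walls, where $\phi_i=0$. For each $i$, distinct labels $v_{i,\lambda}$ are more than $\kappa$ apart.

Classify each coordinate at $x$ as follows:

- It is *clean* if $\phi_i(x)=1$.
- It is *misleading* if it is not clean, and either $i>k$ or $\Phi_i(x)$ is within $\kappa$ of some label of grid $i$.
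- Otherwise it is *erased*.

Call $x$ *good* if it has more clean than misleading coordinates.

Suppose $x,x'$ are good and $\|\Phi(x)-\Phi(x')\|\le\kappa$. If they shared no cell in any grid, each clean coordinate of either point would be misleading for the other. Counting coordinates would then give

$$
\operatorname{clean}(x)\le\operatorname{mis}(x')<\operatorname{clean}(x')\le\operatorname{mis}(x)<\operatorname{clean}(x),
$$

a contradiction. So they share a cell. Since the cube has diameter one, all good pairs satisfy

$$
\|x-x'\|\le\tau+L_2\|\Phi(x)-\Phi(x')\|.\tag{11}
$$

For a content coordinate $l$, let $h_l(\hat y,z)=\hat y_l$. For a style coordinate, use the McShane extension formula

$$
h_l(\hat y,z)=\inf_{x'\text{ good}}\big\{x'_l+L_2\|(\hat y,z)-\Phi(x')\|\big\}.
$$

Clip all outputs to $[0,1]$. This decoder is $L_2$-Lipschitz. By (11), it reconstructs the style of each good point within $\tau$. It reconstructs the content within $4\tau\le\epsilon$. Faithfulness also gives $\|g(h(y,z))-y\|\le\delta$.

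### F.4 Final Pieces

Fix $x$ and average over the grid shifts. The distance from $x$ to the walls of a grid has density at most $2n/\tau$. A content coordinate is therefore non-clean with probability $O(1/L_1)$. A latent coordinate is non-clean with probability $O(1/(L_1L_2))$.

For a content coordinate to be misleading, $\phi_i(x)<1$ must lie in one of at most $N^2$ fixed intervals, one for each pair of a cell and a label. Each interval has length at most $2\kappa/\tau$, because $v_{i,\lambda}-y_i\ge\tau$. This event has probability $O(\omega_i\kappa)=O(1/(L_1L_2))$.

The coordinates are independent under the shifts. If $x$ is not good, it has $j\le k$ erased coordinates and at least $\lceil(K-j)/2\rceil$ misleading ones, for some $j$. A union bound gives

$$
\Pr_{\text{shifts}}\{x\text{ is not good}\}\le C\sum_{j=0}^kL_1^{-j}(L_1L_2)^{-\lceil(K-j)/2\rceil}.
$$

Averaging over $x$ shows that some choice of shifts satisfies the same bound for the probability of the non-good set. For large $L_1,L_2$ its good set is nonempty, so the decoder is well defined. This proves the upper bound in (5). ∎
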